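# The Price of Identical Control Laws in Noisy Teams with Mean-Field Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a team with mean-field sharing, requiring all $n$ controllers to use the same control law costs performance. We ask whether this cost is paid at every step or only once. We consider finite time-invariant models with a permutation-invariant per-step cost in $[0,1]$. The transition probabilities and the effect of the control are bounded below, and the subsystems start in the steady state of a default action that decouples them. We show that if each controller remembers its own past states, then identical laws lose $O(n)$ in total, whatever the horizon $T$. For large $n$, and with action sets allowed to grow with $n$, the worst-case loss is $\Theta(\min\{T,n\})$ with local memory and $\Theta(T)$ without it. Against strategies with $K$ distinct laws, randomized identical laws lose $O(K\log(1+n/K)+\log^3 n)$, and the first term is necessary for large $K$. The main tool is a feedback scheme in which each controller cancels its own noise, so that the noisy mean-field reveals exact sums of private data. Without the steady-state assumption the loss is still bounded in $T$, but it can be exponential in $n$.

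## I. Introduction

### A. Motivation

Arabneydi and Mahajan [1] introduced teams in which each controller sees its current state and the history of the empirical distribution of all states. They obtained a dynamic program by requiring identical control laws, and showed by a two-step example that this requirement is not free. Later work proved, under continuity assumptions, that identical laws become optimal as $n\to\infty$, even against centralized control [2], [3]. Those papers also give examples of a loss at finite $n$.

We keep $n$ finite and let the horizon grow. The controllers of [1] remember every past mean-field but forget their own past. Sudhakara and Nayyar [4] observed that the usual arguments for discarding local history fail under a symmetry constraint. It is therefore natural to ask how much of the loss local memory can recover.

Identical agents can use their history to take on different roles. This idea is classical in repeated games [5] and in multiple access with exact count feedback [6]. The closest recent work is that of Zhang, Combes, and Yang [7]. They study how fast the probability of failing to break symmetry decays with time, for a given number of users of a memoryless channel. Our concern is the dependence on the number of controllers, and the total control cost when the only channel is the plant itself.

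The remainder of this section states the problem and the contributions. Section II contains the main results, Section III removes the steady-state assumption, and Section IV returns to the example of [1]. The longer proofs are in the appendices.

### B. Notation

We write $X_{1:t}=(X_1,\dots,X_t)$, $\mathbf X=(X^1,\dots,X^n)$, and $[K]=\{1,\dots,K\}$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Entropy, mutual information, and relative entropy are $\mathsf H$, $\mathsf I$, and $D$. The letters $c,C$ denote positive constants that depend only on the parameter $\delta$ below and may change from line to line. For $K\le n$, put
$$\Lambda_K=K\log(1+n/K).$$

### C. Problem Formulation

*1) System dynamics:* There are $n\ge2$ subsystems, with states in a finite set $\mathcal X$ of size $k$ and actions in a finite set $\mathcal U$. The mean-field $Z_t$ is the empirical distribution of $\mathbf X_t$. The initial states are i.i.d. with law $P_X$. Given everything up to time $t$, the next states are independent, and $X^i_{t+1}$ has law $P(\cdot\mid X^i_t,U^i_t,Z_t)$. No continuity in the mean-field is assumed. Fix $\delta>0$.

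**Assumption 1 (noise).** $P(y\mid x,u,z)\ge\delta$ for all $x,y,u,z$. In particular, $k\le1/\delta$.

**Assumption 2 (control has an effect).** There are states $x^*,y^*$ such that, for every $z$,
$$\max_uP(y^*\mid x^*,u,z)-\min_uP(y^*\mid x^*,u,z)\ge\delta .$$

**Assumption 3 (steady start).** There is an action $0$ whose transition matrix $Q(x,y)=P(y\mid x,0,z)$ does not depend on $z$ and satisfies $P_XQ=P_X$.

*2) Information structure:* Controller $i$ has a private seed $\omega^i$. The seeds are i.i.d. uniform on $[0,1]$ and independent of the initial states. Actions are chosen by
$$U^i_t=g^i_t(Z_{1:t},X^i_{1:t},\omega^i).\tag{1}$$
A strategy $\mathbf g$ is *pure* if it ignores the seeds. It has *$K$ roles* if the controllers can be split into $K$ nonempty groups so that the laws agree within each group. Every strategy has $n$ roles. A strategy with one role is *identical*.

A strategy has *no local memory* if $U^i_t$ depends only on $Z_{1:t}$, on $X^i_t$, and on private coins drawn afresh at time $t$. This is the information structure of [1].

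*3) Cost structure:* The per-step cost $\ell(\mathbf x,\mathbf u)\in[0,1]$ is unchanged when the pairs $(x^i,u^i)$ are permuted, and is otherwise arbitrary. Let
$$J_T(\mathbf g)=\mathbb E^{\mathbf g}\sum_{t=1}^T\ell(\mathbf X_t,\mathbf U_t).$$

*4) Optimization problem:* Define
$$\mathrm{Gap}_T=\inf_{\mathbf g\text{ identical}}J_T(\mathbf g)-\inf_{\mathbf g}J_T(\mathbf g),$$
where both infima are over strategies of the form (1).

**Problem 1.** For fixed $\delta$, find the order in $n$ and $T$ of the largest value of $\mathrm{Gap}_T$ over all models that satisfy Assumptions 1–3.

### D. Salient Features of the Model

Permutation invariance cannot be dropped. If the cost is one unless controller 1 alone takes a given action, then every identical strategy pays at least $1-1/n$ per step.

With an invariant cost, the obvious plan is to hand out roles and then follow the best non-identical strategy. There are two obstacles.

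First, one controller moves the mean-field by $1/n$, while the noise moves it by order $1/\sqrt n$. Averaging out the noise takes order $n$ steps for a single exact count. In the related problem of recovering $n$ bits from sums with per-item noise, the algorithm of [8] uses order $n\log n$ queries. Mean-field sharing differs in that each controller *sees its own contribution to the noise* and can correct it later.

Second, by Assumption 1, every sequence of mean-fields has positive probability whatever the controllers do. An error of fixed probability that goes uncorrected can cost an amount linear in $T$, and so can regular pauses to check for errors.

### E. Contributions

1. Under Assumptions 1–3, pure identical laws lose at most $Cn$ over any horizon. Against $K$ roles, randomized identical laws lose at most $C(\Lambda_K+\log^3n)$ (Theorem 1).
2. For every plant satisfying Assumption 1 and all large $K\le n$, adding a $K$-valued label to the action yields a problem with loss at least $c\min\{T,\Lambda_K\}$. Without local memory, its loss is at least $T/2$ (Theorem 2).
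3. Under Assumptions 1 and 2, the mean-field conveys exact sums at a rate, in bits per step, that does not vanish as $n$ grows (Lemma 2).
4. Under Assumptions 1 and 2 alone, the loss is at most $Cn+\delta^{-n}$, and exponential growth does occur (Theorem 3).

## II. Main Results

We construct an identical strategy in three steps.

*Step 1:* We turn the mean-field into an exact adder.

*Step 2:* We use the adder to assign roles, and then restore the initial distribution.

*Step 3:* We run the desired strategy while listening for error reports, without disturbing it.

A *procedure* is a rule that all controllers follow. For now it may use a public random source, which we remove at the end. A quantity is *public* if it is determined by that source and the mean-field history. Each use of randomness draws fresh variables, and all estimates hold conditionally on the past at the public time when the procedure starts.

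Each controller also keeps a private *flag*, which it raises on noticing a failure. In Steps 1 and 2, a flagged controller continues to follow the procedure.

### A. Step 1: Exact Sums from a Noisy Mean-Field

Let $p^+(x,z)$ and $p^-(x,z)$ be the maximum and minimum of $P(y^*\mid x,u,z)$ over $u$. Put $\bar p=(p^++p^-)/2$ and $\eta=\delta^2/2$.

A *slot* consists of two steps $t,t+1$, before which controller $i$ picks a sign $S^i\in\{\pm1\}$. At time $t$ it takes a fixed action. At time $t+1$ it takes an action attaining $p^+$ or $p^-$, according to its sign. It then computes
$$\xi^i=\mathbb 1(X^i_{t+2}=y^*)-\bar p(X^i_{t+1},Z_{t+1})\in[-1,1].$$

**Lemma 1.** *Under Assumptions 1 and 2, $\sum_i\xi^i$ is public. Given the past up to time $t$ and the signs, the expectation of $S^i\xi^i$ is at least $\eta$.*

*Proof:* The sum equals $nZ_{t+2}(y^*)-n\sum_xZ_{t+1}(x)\bar p(x,Z_{t+1})$. Given also $\mathbf X_{t+1}$, the mean of $S^i\xi^i$ is $\frac12(p^+-p^-)(X^i_{t+1},Z_{t+1})\ge0$. This is at least $\delta/2$ when $X^i_{t+1}=x^*$, an event of probability at least $\delta$. ∎

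**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $1\le d\le n^4$. Suppose controller $i$ holds $v^i\in\{-n,\dots,n\}^d$. There is a procedure of length at most $C(d+\log n)\log n$, using no private coins, whose public output equals $\sum_iv^i$ whenever it raises no flag. It raises a flag with probability at most $n^{-11}$.*

*Proof outline:* Each controller steers a weighted sum of its own variables $\xi^i$ toward $v^i$. The weights are public, so the sum over controllers is public too. Each controller halves its remaining error every $O(d+\log n)$ slots. Once all errors are below $1/(2n)$, rounding gives the exact answer. See Appendix A. ∎

Successive correction of one's own error is the idea behind Schalkwijk–Kailath coding [9] and sigma-delta noise shaping [10]. Here it is carried out by all controllers at once, with a common linear decoder.

**Remark 1.** Take $d=\lceil n/\log_2n\rceil$ and let all inputs but one be zero. Then a single controller broadcasts $n$ bits in $O(n)$ steps, although its influence on each mean-field is only $1/n$.

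### B. Step 2: Assigning Roles and Restarting

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $n_1,\dots,n_K$ be positive integers with sum $n$. There is a procedure with a public end time that gives each controller a role in $[K]$, with the following properties.*

1. *For every outcome of the coins, if no flag is raised, then exactly $n_a$ controllers have role $a$, for each $a$.*
2. *A flag is raised with probability at most $2n^{-5}$.*
3. *The length is at most $C(\Lambda_K+\log^3n)$ in expectation, and at most $Cn\log n$ always.*
4. *A controller's role depends only on its own coins and on public quantities.*

*Proof outline:* Controllers move at random from overfull roles to underfull ones, much as in distributed load balancing [11]. After each round they learn the change in all role counts from one vector sum. The encoding is a random hash, in the spirit of coin weighing [12]. The number of bits needed falls geometrically from round to round. See Appendix B. ∎

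**Lemma 4.** *Under Assumptions 1 and 3, there is a procedure of length at most $C\log n$ that raises a flag with probability at most $n^{-5}$. Given the past and the event that it raises no flag, the final states are exactly i.i.d. with law $P_X$.*

*Proof:* All controllers use action $0$ for $s$ steps, where $s$ is least with $\varepsilon:=(1-\delta)^s\le n^{-6}$. Let $\Pi$ be the matrix whose rows all equal $P_X$. In Doeblin's decomposition $Q=\delta\Pi+(1-\delta)Q'$, the matrix $Q'$ is stochastic and preserves $P_X$. Hence $Q^s=(1-\varepsilon)\Pi+\varepsilon (Q')^s$.

A controller that has moved from $x$ to $y$ raises its flag with probability $1-(1-\varepsilon)P_X(y)/Q^s(x,y)$. The probability of no new flag and final state $\mathbf y$ is then $(1-\varepsilon)^n\prod_iP_X(y^i)$. ∎

### C. Step 3: Reporting Errors During Operation

In a *run* of $\mathbf g$, each unflagged controller applies the laws of its role with a fresh seed, treating the current time as time 1. The laws are extended arbitrarily beyond time $T$.

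**Lemma 5.** *Under Assumptions 1 and 2, there are a rule for flagged controllers and a public alarm, which rings $2\sigma$ steps into the run with $\sigma\in\{1,2,\dots,\infty\}$, such that:*

1. *If no controller is flagged, then $\sigma$ is independent of the uninterrupted run, and $\mathbb E[\sigma\mathbb 1(\sigma<\infty)]\le1/4$.*
2. *If some controller is flagged, then $\mathbb E\sigma\le Cn^3$.*

*Proof outline:* Flagged controllers modulate their actions by public random signs, as in dynamic watermarking [13]. Everyone tests whether the mean-field is correlated with these signs. See Appendix C. ∎

The alarm is slow, but it is rarely needed, and listening for it costs nothing.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $T\ge1$.*

*(a) For every strategy $\mathbf g$ with $K$ roles, there is an identical strategy $\hat{\mathbf g}$ with*
$$J_T(\hat{\mathbf g})\le J_T(\mathbf g)+C(\Lambda_K+\log^3n).$$

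*(b) For every strategy $\mathbf g$, there is a pure identical strategy $\hat{\mathbf g}$ with*
$$J_T(\hat{\mathbf g})\le J_T(\mathbf g)+Cn.$$

*Proof:* (a) Let $n_1,\dots,n_K$ be the group sizes of $\mathbf g$. We let the system operate forever and count only the first $T$ costs. Time is divided into epochs. In an epoch, the controllers clear their flags, apply Lemmas 3 and 4, and run $\mathbf g$ until the alarm rings. The next epoch then begins.

An epoch has a flag with probability at most $3n^{-5}\le n^{-3}$. By Lemma 5, it has no flag and no alarm with probability at least $\frac78\cdot\frac34>\frac12$. A flagged epoch ends almost surely. So there is almost surely a final epoch, which has no flag, and the expected number of epochs is at most 2.

Let $\tau$ be the number of steps before the run of the final epoch begins. Then
$$\mathbb E\tau\le2\Big[C(\Lambda_K+\log^3n)+2\big(\tfrac14+n^{-3}\cdot Cn^3\big)\Big]\le C(\Lambda_K+\log^3n).$$
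Since $0\le\ell\le1$, the total cost is at most $\tau$ plus the cost of the first $T$ steps of the final run.

Condition on reaching a given epoch and on its having no flag. The role counts are then exact, and the run starts from i.i.d. $P_X$ states that are independent of the roles. Up to a permutation of the controllers, the uninterrupted run therefore has the law induced by $\mathbf g$. By Lemma 5, conditioning further on $\sigma=\infty$ does not change this law. Thus the first $T$ steps of the final run have expected cost $J_T(\mathbf g)$.

Each value of the public source defines an identical strategy of the form (1). Some value does at least as well as the average.

(b) Take $K=n$ and $n_a=1$, so that $\Lambda_K+\log^3n\le Cn$. We replace the seeds by plant noise. Begin each epoch with $s$ steps of a fixed action, where $s$ is least with $n^2(1-\delta)^s\le n^{-5}$. Assumption 2 gives $k\ge2$, so two given subsystems move to the same state with conditional probability at most $1-\delta$. Hence the $n$ trajectories over these steps are distinct, except with probability $n^{-5}$.

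The public source now draws a table of independent uniform variables indexed by $\mathcal X^s$. Each controller uses the entry for its own trajectory as its seed in this epoch. If the trajectories are distinct, the seeds are i.i.d. and independent of the past, and the analysis above applies.

If two trajectories coincide, those controllers receive the same role by property 4 of Lemma 3, so a flag is raised by property 1. This case adds at most $n^{-5}\cdot Cn\log n$ to the expected setup time. The total flag probability is at most $4n^{-5}\le n^{-3}$, and the proof of Lemma 5(2) allows dependent seeds. The same bound follows. Fixing the public source now gives a pure strategy. ∎

### D. A Matching Lower Bound

For a random vector $\mathbf Y$ and a finite-valued variable $B$, the conditional total correlation is
$$\mathsf C(\mathbf Y\mid B)=\mathbb E\,D\Big(P_{\mathbf Y\mid B}\,\Big\|\,\bigotimes_iP_{Y^i\mid B}\Big).$$

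Each mean-field has entropy of order $\log n$, so entropy alone would allow roles to be assigned in order $n/\log n$ steps. The next lemma shows that, apart from an additive logarithmic term, only a constant amount per step can be used for coordination.

**Lemma 6.** *Let Assumption 1 hold, let the strategy be identical, and let $K\ge2$. If each $A^i\in[K]$ is a function of $(Z_{1:t},X^i_{1:t},\omega^i)$, then*
$$\mathsf C(\mathbf X_t\mid Z_{1:t})\le C\log n,\qquad \mathsf C(\mathbf A\mid Z_{1:t})\le C(t+\log K\log n).$$

*Proof outline:* We use the dependence balance method of Hekstra and Willems [14]. Together with the uniform posterior of [1, Lemma 2], it shows that each step adds at most $\frac{k-1}2\log n+k$ to the total correlation of the local histories. At almost every step, $\frac{k-1}2\log n-C$ of this amount is tied up in the plant noise, because the new states must have empirical distribution exactly $Z_t$. The logarithmic terms cancel. See Appendix D. ∎

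Given a plant and $K\le n$, define the *$K$-label problem* as follows. Enlarge the action set to $\mathcal U\times[K]$, where the second component, the label, does not affect the dynamics. Fix integers $n_a\in\{\lfloor n/K\rfloor,\lceil n/K\rceil\}$ with sum $n$. The cost is 0 if each label $a$ is chosen by exactly $n_a$ controllers, and 1 otherwise. A $K$-role strategy with constant actions has cost zero. For $K=n$, the task is to make $n$ distinct choices, as in the two-step example of [1].

**Theorem 2.** *There is $K_0=K_0(\delta)$ such that the following holds for every plant satisfying Assumption 1 and all $K_0\le K\le n$. In the $K$-label problem, every identical strategy has*
$$J_T\ge c\min\{T,\Lambda_K\},$$
*and every identical strategy with no local memory has $J_T\ge T/2$.*

*Proof:* If $K\le\sqrt n$, then $\Lambda_K\ge\frac K2\log n$. Otherwise $\Lambda_K\ge K\log2$ and $\log n\le2\log K$. Hence
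$$\frac{\Lambda_K}{\log K\log n}\to\infty\quad\text{as }K\to\infty,\text{ uniformly in }n\ge K.\tag{2}$$

Let $\mathbf A$ be the labels at time $t$. Given $Z_{1:t}$, they have a common marginal law. Under any i.i.d. law, Stirling's formula bounds the probability of the required counts by
$$n!\prod_a\frac{(n_a/n)^{n_a}}{n_a!}\le e\sqrt n\prod_a(2\pi n_a)^{-1/2}\le e\sqrt n\,e^{-\Lambda_K/2}\le e^{-\Lambda_K/4}.$$
Here we used $2\pi n_a\ge1+n/K$, and then (2) with $K_0$ large.

Let $\alpha_t$ be the probability of zero cost at time $t$. For any event $E$, we have $D(\mu\|\nu)\ge\mu(E)\log(1/\nu(E))-\log2$. Therefore
$$\alpha_t\Lambda_K/4\le\mathsf C(\mathbf A\mid Z_{1:t})+\log2.\tag{3}$$
By Lemma 6 and (2), for $K_0$ large we get $\alpha_t\le1/2$ for all $t\le c\Lambda_K$, and $c\Lambda_K\ge1$. This proves the first claim.

With no local memory, given $Z_{1:t}$, each label is produced from $X^i_t$ by independent coins. Data processing gives $\mathsf C(\mathbf A\mid Z_{1:t})\le\mathsf C(\mathbf X_t\mid Z_{1:t})\le C\log n$. Now (2) and (3) give $\alpha_t\le1/2$ for every $t$. ∎

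Adding labels preserves Assumptions 1–3, and two-state plants satisfying them exist for every $\delta\le1/3$. Since $\mathrm{Gap}_T\le T$ always, the two theorems solve Problem 1.

**Corollary 1.** *Fix $\delta\le1/3$. For $n\ge K_0$ and $T\ge1$, the supremum of $\mathrm{Gap}_T$ over all models satisfying Assumptions 1–3 is $\Theta(\min\{T,n\})$.*

**Remark 2.** If $\max\{K_0,\log^2n\}\le K\le n$, then $\log^3n\le C\Lambda_K$. In this range, the worst-case loss against $K$-role strategies is therefore $\Theta(\min\{T,\Lambda_K\})$.

## III. Generalization to Plants Without a Steady Start

Without Assumption 3, the team may be unable to recreate its initial condition. The loss is still bounded in $T$, but its order in $n$ changes.

**Theorem 3.** *(a) Under Assumptions 1 and 2, $\mathrm{Gap}_T\le Cn+\delta^{-n}$ for every $T$.*

*(b) For every large even $n$, there is a model with two states and two actions, satisfying Assumptions 1 and 2 with $\delta=1/20$, in which $\mathrm{Gap}_T\ge e^{cn}$ for some $T$.*

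*Proof:* (a) Let $v_T$ be the least $T$-step cost over all pure strategies and all deterministic initial states. Conditioning on $\mathbf X_1$ and the seeds gives $v_T\le\inf_{\mathbf g}J_T(\mathbf g)$. Also $v_{T+1}\le v_T+1$.

Take a strategy and an initial state attaining $v_{T+1}$. Substitute that state into the laws and delete the first step. This gives a pure $T$-step strategy $\mathbf g'$. Its cost $V(\mathbf y)$ from the initial state $\mathbf y$ is at least $v_T$, and
$$\sum_{\mathbf y}\mathbb P(\mathbf X_2=\mathbf y)\,\big(V(\mathbf y)-v_T\big)\le1.$$
Each probability is at least $\delta^n$, so $V(\mathbf y)\le v_T+\delta^{-n}$ for every $\mathbf y$. Apply the proof of Theorem 1(b) to $\mathbf g'$, omitting Lemma 4. The final run has expected cost at most $v_T+\delta^{-n}$ from whatever state it starts.

(b) Let $\mathcal X=\mathcal U=\{0,1\}$, let $z$ denote the fraction in state 1, and start every subsystem in state 0. Let $W=\{z:|z-\frac12|\le n^{-1/2}\}$. The cost is $\mathbb 1(z\le0.7)$, and $P(1\mid x,u,z)=\beta(z)+u/20$, where
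$$\beta(z)=\begin{cases}19/40,&z=0,\\4/5,&z\in W\text{ or }z>0.7,\\1/10,&\text{otherwise.}\end{cases}$$
By Hoeffding's inequality, under any strategy the following holds outside an event of probability at most $Te^{-c_1n}$, for an absolute constant $c_1>0$. If $Z_2\in W$, then $Z_t>0.7$ for $3\le t\le T$. Otherwise $0<Z_t<0.3$ for these $t$. For $T=\lfloor e^{c_1n/2}\rfloor$, this gives
$$J_T=T\,\mathbb P(Z_2\notin W)+O(1).$$

Let $G$ be standard normal. Under an identical strategy, the states at time 2 are i.i.d. Bernoulli with parameter in $[19/40,21/40]$. If the parameter stays away from $1/2$, then $\mathbb P(Z_2\in W)\to0$. If it tends to $1/2$, the Berry–Esseen theorem gives $\limsup\mathbb P(Z_2\in W)\le\mathbb P(|G|\le2)$. Passing to subsequences gives this bound for every sequence of identical strategies.

If instead exactly half the controllers take each action, then $\mathbb P(Z_2\in W)\to\mathbb P(|G|\le40/\sqrt{399})$, which is strictly larger. Thus $\mathrm{Gap}_T\ge cT-O(1)$. ∎

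## IV. An Example

The smart-grid model of [1, Section IV] has two states and three actions, with
$$Q=\begin{bmatrix}0.25&0.75\\0.375&0.625\end{bmatrix},\qquad P_X=(1/3,\ 2/3).$$
Action $0$ follows $Q$. Action $u\in\{1,2\}$ sends a device to state $u$ with probability $0.8$, and otherwise follows $Q$.

All transition probabilities are at least $0.05$. The two forcing actions differ by $0.8$ in the probability of reaching state 1. Also $P_XQ=P_X$. So Assumptions 1–3 hold with $\delta=0.05$.

By Theorem 1, individually programmed devices can save at most $Cn$ in total over devices that all run one deterministic program with memory. This holds for the cost used in [1], after rescaling. It also holds for discontinuous costs, such as a penalty whenever the number of forced devices differs from a contracted number. We have not optimized the constants, and we make no numerical claim for the case $n=100$ treated in [1].

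## V. Conclusion

In the noisy teams considered here, local memory turns the loss from identical control laws into a one-time charge. Under a steady start, its worst-case size is a constant per controller. We close with one extension and the limits of the results.

### A. Infinite Horizon

Before the public source is fixed, the construction in Theorem 1 does not depend on $T$. The discounted cost is at most $\tau$ plus the discounted cost of the final run, so the same additive bounds hold for every discount factor. Under Assumptions 1 and 2 alone, Theorem 3 gives $\mathrm{Gap}_T/T\to0$ at every fixed $n$.

### B. Open Questions

The lower bound of order $n$ uses order $n$ actions. We do not know the worst-case order under Assumptions 1–3 when the action set is fixed. The decoding in Lemma 3 is not claimed to be computationally efficient. Finally, Lemma 2 needs the exact mean-field, so the partially observed model of [1] is not covered.

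## Appendix A: Proof of Lemma 2

*The procedure.* Controller $i$ keeps a residual $r^i\in\mathbb R^d$, initially $v^i$. Put $\rho_p=2^{-p}n\sqrt d$, and let $\Phi\le C\log n$ be the first index with $\rho_\Phi<1/(2n)$. There are $\Phi$ phases, $p=0,\dots,\Phi-1$. Each has $L=\lceil C_1(d+\log n)\rceil$ slots, where $C_1\ge144/\eta^2$ is chosen below. Put $\lambda_p=6\rho_p/(\eta L)$.

In each slot the public source draws a uniform $b\in\{\pm1\}^d$. Controller $i$ uses the sign of $\langle r^i,b\rangle$, with $+1$ at zero, and then updates
$$r^i\leftarrow r^i-\lambda_p\,\xi^i\,b.$$
At the end it raises its flag if $\|r^i\|\ge1/(2n)$.

The sum over all slots of $\lambda_p\,b\sum_i\xi^i$ is public by Lemma 1. It equals $\sum_iv^i$ minus the sum of the final residuals. If no flag is raised, rounding each coordinate gives $\sum_iv^i$.

*One phase.* We claim that if $\|r^i\|\le\rho_p$ at the start of phase $p$, then $\|r^i\|\le\rho_p/2$ at its end, except with conditional probability $Le^{-cL}$. Rescale so that $\rho_p=1$ and $\lambda=6/(\eta L)$, and drop the index $i$.

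Let $r_j$ be the residual after $j$ slots of the phase, and let $\mathcal F_j$ be the past at that time. Let $b_j,\xi_j$ belong to the next slot. Put $V_j=\|r_j\|^2$ and $G_j=\xi_j\langle r_j,b_j\rangle$. Then
$$V_{j+1}\le V_j-2\lambda G_j+\lambda^2d.$$
We have $\mathbb E\langle r,b\rangle^2=\|r\|^2$ and $\mathbb E\langle r,b\rangle^4\le3\|r\|^4$, so Hölder's inequality gives $\mathbb E|\langle r,b\rangle|\ge\|r\|/2$. By Lemma 1, when $V_j\le4$,
$$\mathbb E[G_j\mid\mathcal F_j]\ge\eta\|r_j\|/2\ge\eta V_j/4.$$
Define $\zeta_j=\mathbb 1(V_j\le4)\,(\mathbb E[G_j\mid\mathcal F_j]-G_j)$. When $V_j\le4$,
$$V_{j+1}\le(1-3/L)V_j+\lambda^2d+2\lambda\zeta_j.\tag{4}$$

On the same event, $|G_j|\le|\langle r_j,b_j\rangle|$ and Hoeffding's inequality give $\mathbb P(|G_j|>w\mid\mathcal F_j)\le2e^{-w^2/8}$ for $w>0$. A variable with this tail is sub-Gaussian after centering [15, Sections 2.5–2.6]. That is, $\mathbb E[e^{w\zeta_j}\mid\mathcal F_j]\le e^{c_0w^2}$ for all real $w$ and an absolute constant $c_0$. Iterating this bound and applying Chernoff's inequality gives, for each $j\le L$,
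$$\mathbb P\Big(2\lambda\sum_{l<j}(1-3/L)^{j-1-l}\zeta_l>\tfrac1{12}\Big)\le\exp\Big(-\frac{1}{4c_0L(24\lambda)^2}\Big)\le e^{-cL}.$$

Suppose none of these $L$ events occurs. Since $\lambda^2dL/3=12d/(\eta^2L)\le1/12$, induction in (4) gives
$$V_j\le(1-3/L)^j+\tfrac16\le4\qquad(0\le j\le L).$$
In particular $V_L\le e^{-3}+1/6<1/4$, which proves the claim.

A union bound over controllers and phases bounds the flag probability by $n\Phi Le^{-cL}$. This is at most $n^{-11}$ if $C_1$ is large enough. The length is $2L\Phi\le C(d+\log n)\log n$. ∎

## Appendix B: Proof of Lemma 3

*The procedure.* All controllers start in role 1. They maintain a public vector $N$ of role counts, initially $(n,0,\dots,0)$. There are at most $R=\lceil6\log n/\log(4/3)\rceil$ rounds.

At the start of a round, put $E_a=N_a-n_a$ and $m=\frac12\sum_a|E_a|$. If $m=0$, stop. Otherwise let $K'\le\min\{K,2m\}$ be the number of nonzero $E_a$, and proceed as follows.

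1. A controller whose role $a$ has $E_a>0$ leaves it with probability $E_a/N_a$. If it leaves, it picks a role $a'$ with $E_{a'}<0$, with probability $|E_{a'}|/m$.
2. The number $\nu$ of controllers that moved is computed by Lemma 2 with $d=1$.
3. Let $\mathcal D$ be the set of changes of $N$ that $\nu$ such moves could produce. Each has $\ell_1$-norm $2\nu$ and is supported on $K'$ known coordinates, with known signs. Hence $|\mathcal D|\le\binom{2\nu+K'}{K'}\le2^{3n}$. Put $d=\lfloor2\log|\mathcal D|/\log n\rfloor+1\le n^4$. By a fixed rule, choose $w_1,\dots,w_K\in[n]^d$ such that $\Delta\mapsto\sum_a\Delta_aw_a$ is injective on $\mathcal D$.
4. A controller that moved from $a$ to $a'$ submits $w_{a'}-w_a$ to Lemma 2, and the others submit zero. The output identifies the change, and $N$ is updated.

The vectors in item 3 exist. Under a uniform random choice, two distinct elements of $\mathcal D$ collide with probability at most $n^{-d}$, and $|\mathcal D|^2n^{-d}<1$.

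If an output of Lemma 2 is inconsistent with every possible set of moves, all controllers raise their flags and stop. They also raise their flags if $m\ne0$ after round $R$.

If no flag is raised, all sums are correct, so $N$ is always the true count vector. This proves property 1. Property 4 is immediate. A round lasts at most
$$C(\log|\mathcal D|+\log^2n)\le Cn\tag{5}$$
steps, which gives the worst-case length.

*The ideal process.* Consider the process with the same private coins and with all sums exact. It agrees with the real process until Lemma 2 first raises a flag. There are at most $2R\le17n$ calls, so this happens with probability at most $17n^{-10}\le n^{-5}$. The event adds at most $n^{-5}\cdot Cn\log n\le C$ to the expected length. It remains to study the ideal process.

Given the past, the new value of $|E_a|$ has the form $|Y-\mathbb EY|$, where $Y$ is a sum of independent Bernoulli variables with mean $|E_a|$. Its expectation is at most $\sqrt{|E_a|}$. When $|E_a|=1$, the expectation equals $2\mathbb P(Y=0)\le2/e$. So it is always at most $\min\{\sqrt{|E_a|},\frac34|E_a|\}$.

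Let $\mu_j$ be the mean of $m$ after $j$ rounds, with $m=0$ after stopping. The Cauchy–Schwarz and Jensen inequalities give
$$\mu_0\le n,\qquad\mu_{j+1}\le\min\{\sqrt{K\mu_j/2},\ \tfrac34\mu_j\}.\tag{6}$$
Thus $m\neq0$ after round $R$ with probability at most $n(3/4)^R\le n^{-5}$. This proves property 2.

Let $f(m)=K\log(1+m/K)$. The ratio
$$\frac{\log\big(1+\min\{\sqrt{x/2},\,3x/4\}\big)}{\log(1+x)}$$
is continuous and less than 1 on $(0,\infty)$, with limits $3/4$ and $1/2$ at the ends. Its supremum $\chi$ is therefore less than 1. By (6), $f(\mu_j)\le\chi^j\Lambda_K$.

Given the past, $\nu$ has mean $m$. Using $\log\binom{2\nu+K'}{K'}\le K'(1+\log(1+2\nu/K'))$ and concavity,
$$\mathbb E[\log|\mathcal D|\mid\text{past}]\le K'\big(1+\log(1+2m/K')\big)\le Cf(m).$$
For the last inequality, note that the middle expression increases with $K'$. Use $K'\le K$ when $m\ge K/2$, and $K'\le2m$ otherwise.

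Since $f$ is concave, (5) bounds the expected length by
$$C\sum_{j<R}\big(f(\mu_j)+\log^2n\big)\le C(\Lambda_K+\log^3n).\qquad∎$$

## Appendix C: Proof of Lemma 5

Divide the run into slots. For slot $j$, the public source draws a uniform sign $b_j$. Flagged controllers act as in Lemma 1 with sign $b_j$. Unflagged controllers ignore $b_j$.

At the end of the slot, the public source draws a uniform variable on $[0,1]$. Let $B_j=1$ if it is below the current value of $Z(y^*)$, and $B_j=-1$ otherwise. Put
$$W_j=\sum_{l\le j}b_lB_l,\qquad\theta=\eta/n,\qquad h=\theta^{-1}\log(16/\theta^4),$$
and let $\sigma$ be the first $j$ with $W_j\ge\theta j+h$.

*No flags.* The signs $(b_j)$ are independent of the pair consisting of the uninterrupted run and $(B_j)$. The products $b_jB_j$ are therefore i.i.d. uniform signs, independent of the run. So $\sigma$ is independent of the run. Hoeffding's inequality gives
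$$\mathbb P(\sigma=j)\le e^{-(\theta j+h)^2/(2j)}\le e^{-\theta h}e^{-\theta^2j/2}.$$
Since $\sum_{j\ge1}je^{-xj}\le x^{-2}$ for $x>0$, we obtain $\mathbb E[\sigma\mathbb 1(\sigma<\infty)]\le4\theta^{-4}e^{-\theta h}=1/4$.

*Some flag.* Let slot $j$ consist of steps $t,t+1$. Condition on the past before the slot and on all seeds. Then
$$\mathbb E[b_jB_j]=\mathbb E\big[b_j(2Z_{t+2}(y^*)-1)\big]=\frac2n\sum_i\mathbb E\big[b_j\mathbb 1(X^i_{t+2}=y^*)\big].$$
No action at time $t$ depends on $b_j$, so $\mathbf X_{t+1}$ is independent of $b_j$. An unflagged controller therefore contributes zero to the sum. A flagged controller contributes $\frac12\mathbb E(p^+-p^-)(X^i_{t+1},Z_{t+1})\ge\eta$.

Hence $W_j-2\theta j$ is a submartingale. Optional stopping gives
$$2\theta\,\mathbb E[\sigma\wedge j]\le\mathbb EW_{\sigma\wedge j}\le\theta\,\mathbb E[\sigma\wedge j]+h+1.$$
Letting $j\to\infty$ yields $\mathbb E\sigma\le(h+1)/\theta\le Cn^3$. ∎

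## Appendix D: Proof of Lemma 6

Put $\kappa=(k-1)/2$. Let $M^i_s=(\omega^i,X^i_{1:s})$ be the local history, with $M^i_0=\omega^i$. As in [1], let $H(z)$ be the set of joint states with empirical distribution $z$.

*1) The current states.* Under an identical strategy, the local histories are exchangeable given $Z_{1:s}$. Given $Z_{1:s}$, the vector $\mathbf X_s$ is thus uniform on $H(Z_s)$, with marginals $Z_s$. The relative entropy of this law from $Z_s^{\otimes n}$ is $-\log Z_s^{\otimes n}(H(Z_s))$.

The bounds $\sqrt m(m/e)^m\le m!\le e\sqrt m(m/e)^m$ for $m\ge1$ give $z^{\otimes n}(H(z))\ge e^{-k}n^{-\kappa}$. Hence
$$\mathsf C(\mathbf X_s\mid Z_{1:s})\le\kappa\log n+k.\tag{7}$$
This is the first claim.

*2) An upper bound for the histories.* Expanding $\mathbb E\,D(P_{\mathbf Y\mid B,B'}\|\bigotimes_iP_{Y^i\mid B})$ in two ways gives
$$\mathsf C(\mathbf Y\mid B,B')-\mathsf C(\mathbf Y\mid B)=\mathsf I(\mathbf Y;B'\mid B)-\sum_i\mathsf I(Y^i;B'\mid B).\tag{8}$$
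Given $Z_{1:s-1}$, each $X^i_s$ is generated from $M^i_{s-1}$ by an independent transition. Therefore $\mathsf C(\mathbf M_s\mid Z_{1:s-1})=\mathsf C(\mathbf M_{s-1}\mid Z_{1:s-1})$.

Now apply (8) twice. Since $Z_s$ is a function of $\mathbf X_s$, and $X^i_s$ is a function of $M^i_s$,
$$\begin{aligned}
\mathsf C(\mathbf M_s\mid Z_{1:s})-\mathsf C(\mathbf M_{s-1}\mid Z_{1:s-1})
&=\mathsf H(Z_s\mid Z_{1:s-1})-\sum_i\mathsf I(M^i_s;Z_s\mid Z_{1:s-1})\\
&\le\mathsf H(Z_s\mid Z_{1:s-1})-\sum_i\mathsf I(X^i_s;Z_s\mid Z_{1:s-1})\\
&=\mathsf C(\mathbf X_s\mid Z_{1:s})-\mathsf C(\mathbf X_s\mid Z_{1:s-1}).
\end{aligned}$$
The seeds are independent, so $\mathsf C(\mathbf M_0)=0$. Summing over $s$ and using (7) gives
$$\mathsf C(\mathbf M_t\mid Z_{1:t})\le t(\kappa\log n+k).\tag{9}$$

*3) A lower bound for the histories.* Write $Z=Z_{1:t}$. For $2\le s\le t$, let $q^i_s$ be the conditional law of $X^i_s$ given $(Z,A^i,M^i_{s-1})$.

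Since $A^i$ is a function of $(Z,M^i_t)$, adjoining it to $M^i_t$ does not change the total correlation given $Z$. Apply the chain rule for relative entropy in the order $\mathbf A,\boldsymbol\omega,\mathbf X_1,\dots,\mathbf X_t$. Drop the nonnegative terms for $\boldsymbol\omega$ and $\mathbf X_1$. This gives
$$\mathsf C(\mathbf M_t\mid Z)\ge\mathsf C(\mathbf A\mid Z)+\sum_{s=2}^t\mathbb E\,D\Big(P_{\mathbf X_s\mid Z,\mathbf A,\mathbf M_{s-1}}\,\Big\|\,\bigotimes_iq^i_s\Big).\tag{10}$$
The first law in each divergence is supported on $H(Z_s)$. So the divergence is at least $-\log(\bigotimes_iq^i_s)(H(Z_s))$.

Call step $s$ *good* if at least $n/2$ of the laws $q^i_s$ give every state probability at least $\delta/2$. Each such law is a mixture that puts weight at least $\delta/2$ on the uniform law. When we sample from the product at a good step, the number $m$ of coordinates drawn from the uniform law is at least $\delta n/8$, except with probability $e^{-cn}$.

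Condition on which coordinates these are and on the values of all the others. By Stirling's formula, $m$ uniform draws have any specified count vector with probability at most $Cm^{-\kappa}$. Thus, at a good step,
$$\Big(\bigotimes_iq^i_s\Big)(H(z))\le Cn^{-\kappa}\quad\text{for every }z.$$
Let $F$ be the number of steps in $\{2,\dots,t\}$ that are not good. Then (10) gives
$$\mathsf C(\mathbf M_t\mid Z)\ge\mathsf C(\mathbf A\mid Z)+(t-1-\mathbb EF)\,\kappa\log n-Ct.\tag{11}$$

*4) Few steps are not good.* Let $p^i_s=P(\cdot\mid X^i_{s-1},U^i_{s-1},Z_{s-1})$. This is the law of $X^i_s$ given $\mathbf M_{s-1}$, and it is a function of $(Z,M^i_{s-1})$. Hence
$$\mathbb E\,D(q^i_s\|p^i_s)=\mathsf H(X^i_s\mid\mathbf M_{s-1})-\mathsf H(X^i_s\mid Z,A^i,M^i_{s-1}).$$
Sum over $i$. By conditional independence, the first entropies add up to $\mathsf H(\mathbf X_s\mid\mathbf M_{s-1})$. The second entropies add up to at least $\mathsf H(\mathbf X_s\mid Z,\mathbf A,\mathbf M_{s-1})$. Summing also over $s$,
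$$\sum_{s,i}\mathbb E\,D(q^i_s\|p^i_s)\le\sum_s\mathsf I(\mathbf X_s;Z,\mathbf A\mid\mathbf M_{s-1})\le\mathsf H(Z,\mathbf A)\le tk\log(n+1)+n\log K.$$

Every entry of $p^i_s$ is at least $\delta$. If $q^i_s$ has an entry below $\delta/2$, Pinsker's inequality gives $D(q^i_s\|p^i_s)\ge\delta^2/2$. A step that is not good therefore contributes at least $n\delta^2/4$ to the sum. Hence
$$\mathbb EF\le C\Big(\log K+\frac{t\log n}{n}\Big).$$
Combining this with (9) and (11),
$$\mathsf C(\mathbf A\mid Z)\le Ct+(1+\mathbb EF)\,\kappa\log n\le C(t+\log K\log n),$$
because $(\log n)^2/n$ is bounded. ∎
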